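# Learning loopy graphical models with latent variables: A short proof of structural consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar and Valluvan gave a sample bound for recovering a discrete latent graphical model on a graph of large girth under correlation decay. We give a short, self-contained proof of this bound, with the same constants. Hidden nodes are represented by triples of observed nodes, and a single formula estimates the distance between two such triples. This reduces the problem to the fully observed case. The published statement is false as printed, so we prove a corrected one, in which the two stages of the algorithm run in the opposite order and two hypotheses are repaired. Each correction is justified by a counterexample. For Ising models of bounded depth $\delta$, the method needs $O(\theta_{\min}^{-2\delta-2}\log p)$ samples.

## 1. Introduction

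A latent tree can be learned from the information distances between nearby observed nodes [4, 7, 12]. A graph of large girth is a tree near each node, so one expects the same data to determine it. The obstacle is that hidden nodes carry no labels. When two local trees each contain a hidden node, how can one tell whether it is the same node?

Anandkumar and Valluvan [1] avoid this question. Their method, $\mathsf{LocalCLGrouping}$, first joins the observed nodes by local minimum spanning trees (MSTs), and then replaces one neighborhood at a time by a latent tree. Their main result [1, Theorem 2] is an explicit sample bound for this method. Its proof must describe the initial graph, follow it through the replacements, and invoke guarantees for a latent tree routine. In this paper we answer the question directly, which makes all three tasks unnecessary.

### 1.1. Our approach and contributions

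Every hidden node is the center of three nearby observed nodes. We show that the distance between two centers is a maximum of four observable quantities. This identifies repeated centers, and gives distances among all nodes as though none were hidden. The local MSTs then give the edges. The proof consists of three short lemmas and has no induction. Its only outside probabilistic tool is Hoeffding's inequality.

Our Theorem 2 keeps the sample bound, the constants and the trade-off between girth and depth of [1, Theorem 2]. It departs from the printed statement in three ways.

1. *Hidden nodes are found before the MSTs are built.* In the original order, the failure probability can stay above $0.49$ as the sample size tends to infinity (Example 1).
2. *The lower bound on edge distances refers to the normalized determinant.* With the unnormalized determinant, no algorithm meets the stated bound (Example 2).
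3. *Correlation decay means weak spatial mixing.* This is the notion named in [1, Section 2.3]. The inequality displayed there omits the boundary conditions, and does not control distant pairs (Example 3).

For Ising models of bounded depth, we also replace the exponent $\delta\eta(\eta+1)+2$ of [1, Theorem 1] by $2\delta+2$. Here $\eta\ge1$ measures the spread of the edge distances.

### 1.2. Related work

The method of [1] builds on Chow–Liu grouping [4] and a refinement of recursive grouping [2]. Kalaghatgi and Lengauer [10] observed that Chow–Liu grouping can fail when the MST is not unique, and our Example 1 is a statistical version of their observation. Zhang and Tan [14] analyze Chow–Liu grouping on trees using an additional separation parameter. We need no such parameter.

The closest technique is that of Csűrös and Kao [5], who represent the internal nodes of a tree by short triples of leaves and separate centers by a threshold. They compare only triples that share a leaf, and grow the tree one leaf at a time. We compare arbitrary triples, using a four-term case of the formula for distances in a tight span [6]. The restriction to short distances comes from [7, 12], and was applied to locally tree-like graphs in [3]. The determinant distance is classical [11, 13]. The use of local MSTs is taken from [1].

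## 2. System model

### 2.1. Latent graphical models

Let $G=(W,E)$ have girth at least $g$. Let $P$ be a positive distribution on $\mathcal X^W$, given by node and edge potentials on $G$, where $k:=|\mathcal X|\ge2$. We see $n$ i.i.d. samples of the variables in $V\subset W$, where $|V|=p$. The other nodes are hidden. An algorithm *recovers* $G$ if its output is isomorphic to $G$ by a map fixing $V$.

Write $\operatorname{dist}$ for graph distance, and $B_l(i)$ and $\partial B_l(i)$ for the ball and sphere of radius $l$ about $i$.

We use the *depth* $\delta$ as formally defined in [1, (A4)]: each hidden node is a middle node of a quartet of observed nodes whose pairwise paths have at most $\delta$ edges. Only three nodes of the quartet are needed. Thus each hidden node $h$ is joined to three observed nodes by paths that meet only at $h$, and any two of these paths have at most $\delta$ edges in total. We assume that some node is hidden, so that $\delta\ge2$. The fully observed case is treated at the end of Section 4.

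### 2.2. Correlation decay and the tree limit

For a configuration $y$ on $\partial B_l(i)$, let $P^y$ be the conditional distribution given $y$. Subscripts denote marginals.

**Definition 1 (Weak spatial mixing).** The model has correlation decay with nonincreasing rate $\zeta$ if
$$\|P^y_A-P^{y'}_A\|_1\le\zeta\bigl(\operatorname{dist}(A,\partial B_l(i))\bigr)$$
for all $i$ and $l$, all configurations $y,y'$ on $\partial B_l(i)$, and all $A\subset B_{l-1}(i)$ with $|A|\le2$.

For an edge $e=uv$, let $P_{e|\mathrm{tree}}$ be the marginal on $e$ of the model restricted to $B_l(u)\cup B_l(v)$, where $l=\lfloor g/2\rfloor-1$. Both $P_e$ and $P_{e|\mathrm{tree}}$ are mixtures of the laws $P^y_e$ with $y$ on $\partial B_l(u)$. Hence
$$\|P_e-P_{e|\mathrm{tree}}\|_1\le\zeta(\lfloor g/2\rfloor-2).\tag{1}$$

## 3. Background on latent tree models

### 3.1. Information distances

For a distribution $q$ on $\mathcal X$, put $\Pi(q):=\prod_x q(x)\le1/4$. For a joint probability matrix $M$ with marginals $M_1,M_2$, put
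$$\rho(M):=\frac{|\det M|}{\sqrt{\Pi(M_1)\Pi(M_2)}}.$$
Expanding the product of the row sums gives $|\det M|\le\Pi(M_1)$, and likewise for columns. So $\rho\le1$. For a Markov chain $X,Y,Z$ we have $M_{XZ}=M_{XY}\operatorname{diag}(M_Y)^{-1}M_{YZ}$. So $\rho$ is multiplicative along Markov chains.

Give each edge the *length* $\ell(e):=-\log\rho(P_{e|\mathrm{tree}})$. Let $d$ be the resulting shortest-path distance on $W$.

### 3.2. Centers in a tree

In a weighted tree, the paths between three nodes $u,v,x$ have exactly one common node $c$, their *center*. It satisfies
$$d(u,c)=\tfrac12\bigl(d(u,v)+d(u,x)-d(v,x)\bigr).\tag{2}$$
If $c$ lies on the path $[u,v]$ and $c'$ lies on the path $[u',v']$, then
$$d(c,c')=\max_{x\in\{u,v\},\ y\in\{u',v'\}}\bigl(d(x,y)-d(x,c)-d(y,c')\bigr).\tag{3}$$
Indeed, no term exceeds $d(c,c')$, by the triangle inequality. Since $[u,v]\subset[u,c']\cup[v,c']$, some $x\in\{u,v\}$ has $c\in[x,c']$. For the same reason, some $y\in\{u',v'\}$ has $c'\in[x,y]$. This pair attains the maximum.

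## 4. Method and guarantees for structure estimation

### 4.1. Overview of algorithm

The algorithm is given $\delta$ and positive numbers $\mu,b,\Pi_0$ such that, for every edge $e$,
$$\mu\le\ell(e)\le b,\qquad\text{both marginals of }P_{e|\mathrm{tree}}\text{ have }\Pi\ge\Pi_0.\tag{4}$$
Set $R:=(\delta+1)b+\mu$. Define $\rho_0$ like $\rho$, but with each $\Pi$ replaced by $\max(\Pi,\Pi_0/2)$.

**Algorithm $\mathsf{LocalGroupingCL}$.**

*Step 1 (Distances).* From the empirical marginals on $V$, compute
$$\hat d(i,j):=\min\bigl(-\log\rho_0(\hat P_{ij}),R\bigr)\quad(i\ne j),\qquad\hat d(i,i):=0.$$

*Step 2 (Grouping).* Call $t=(u,v,x)\in V^3$ *short* if
$$\hat d(u,v)\le\hat d(u,x)\le\hat d(v,x)\le\delta b+\mu/8.$$
Its *anchors* are $u$ and $v$. Estimate their distances to the center by
$$\hat a_t(u):=\tfrac12\bigl(\hat d(u,v)+\hat d(u,x)-\hat d(v,x)\bigr),\qquad
\hat a_t(v):=\tfrac12\bigl(\hat d(u,v)+\hat d(v,x)-\hat d(u,x)\bigr).$$
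For short triples $s,t$, let
$$\hat D(s,t):=\max_{x,y}\bigl(\hat d(x,y)-\hat a_s(x)-\hat a_t(y)\bigr),$$
where $x$ ranges over the anchors of $s$, and $y$ over those of $t$.

Scan the short triples, starting with those of the form $(v,v,v)$. Keep a triple if its $\hat D$-distance to every triple kept earlier is at least $\mu/2$. Label $(v,v,v)$ by $v$, and declare the other kept triples hidden.

*Step 3 (Local MSTs).* For each kept triple $s$, form the MST, with weights $\hat D$, of the kept triples $t$ with $\hat D(s,t)\le b+\mu/2$. Output the union of these trees.

There are at most $p^3$ triples, so the running time is polynomial.

### 4.2. Results for Ising models

Let $\mathcal X=\{-1,1\}$ and $P(x)\propto\exp(\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_i\phi_ix_i)$. Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme values of $|\theta_{ij}|$, and let $\Delta$ be the maximum degree. We use the following conditions from [1], with limits taken as $|W|\to\infty$.

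- **(A1)** Hidden nodes have degree at least three.
- **(A2)** Node potentials are bounded. The edge distances (normalized or not) lie in $[d_{\min},d_{\max}]$, and $\eta:=d_{\max}/d_{\min}$.
- **(A3)** $\alpha:=\Delta\tanh\theta_{\max}<1$ and $\alpha^{g/2}=o\bigl(\theta_{\min}^{\eta(\eta+1)+2}\bigr)$.
- **(A4)** $g/4-\delta\eta(\eta+1)\to\infty$.

**Theorem 1 (Ising models).** *Assume (A1)–(A4), and let $\delta$ be bounded. With suitable parameters, $\mathsf{LocalGroupingCL}$ recovers $G$ with probability tending to one when*
$$n\ge C\,\theta_{\min}^{-2\delta-2}\log p.$$
*Here $C$ depends only on the bounds on $\delta$ and on the node potentials.*

The proof is in the Appendix. It is not needed for Theorem 2, which allows any depth.

### 4.3. Conditions for general discrete models

- **(B1)** *Minimum degree.* Hidden nodes have degree at least three.
- **(B2)** *Distance bounds.* Every edge satisfies $\ell(e)\ge d_{\min}>0$ and $-\log|\det P_{e|\mathrm{tree}}|\le d_{\max}$. Put $\eta:=d_{\max}/d_{\min}$.
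- **(B3)** *Correlation decay.* Definition 1 holds, and for some $r$,
$$\zeta_0:=\zeta\Bigl(\frac g2-\frac r{d_{\min}}-1\Bigr)<\frac{\upsilon}{k^2},$$
where
$$\upsilon:=\min\Bigl(d_{\min},\ \tfrac12e^{-r}(e^{d_{\min}}-1),\ e^{-\frac12d_{\max}(r/d_{\min}+2)},\ \tfrac g4d_{\min}-r,\ r-\delta(\eta+1)d_{\max}\Bigr).$$

Conditions (B4) and (B5) of [1] tune the latent tree routine, and are not needed here. We run the algorithm with
$$\mu:=1-e^{-d_{\min}},\qquad b:=d_{\max}-\log4,\qquad\Pi_0:=4e^{-2w},\qquad\text{where }w:=d_{\max}-d_{\min}.$$

These values satisfy (4). To see this, let $M=P_{e|\mathrm{tree}}$. Since $\Pi\le1/4$, we have $\rho(M)\ge4|\det M|$. Hence $\mu\le d_{\min}\le\ell(e)\le b$, and in particular $w\ge\log4$. Also $\Pi(M_1)\Pi(M_2)=(|\det M|/\rho(M))^2\ge e^{-2w}$, so each factor is at least $\Pi_0$.

### 4.4. Guarantees for the method

**Theorem 2 (Structural consistency).** *Assume (B1)–(B3), and let $0<\kappa<1$. Then $\mathsf{LocalGroupingCL}$ recovers $G$ with probability at least $1-\kappa$ whenever*
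$$n>\frac{2k^2}{(\upsilon-k^2\zeta_0)^2}\Bigl(4\log p+k\log2-\log\frac\kappa7\Bigr).$$

The three lemmas below hold for any parameters satisfying (4). The first two are deterministic, and assume that
$$\text{every cycle has length at least }4R,\qquad\bigl|\hat d(i,j)-\min(d(i,j),R)\bigr|<\mu/8\quad\text{for all }i,j\in V.\tag{5}$$

Under (5), a path of length less than $2R$ is the unique shortest path between its ends. Therefore the shortest paths from a node $u$ to the nodes $x$ with $d(u,x)<R$ form a tree $T_u$, on which $d$ is the tree metric.

The nodes of a short triple $t=(u,v,x)$ are at mutual distances less than $\delta b+\mu/4<R$. They thus lie in $T_u$ and have a center $c(t)\in W$.

**Lemma 1 (Distances between centers).** *Under (5), any short triples $s,t$, with centers $c,c'$, satisfy*
$$\min\bigl(d(c,c'),\,b+\mu\bigr)-\mu/2<\hat D(s,t)<d(c,c')+\mu/2.\tag{6}$$

*Proof.* By (2), each $\hat a$ differs by less than $3\mu/16$ from the true distance between anchor and center. Since $\mu/8+2\cdot3\mu/16=\mu/2$, the triangle inequality gives the upper bound.

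For the lower bound, note that the ordering in a short triple makes each $\hat a$ at most $(\delta b+\mu/8)/2$. So if an anchor of $s$ and an anchor of $t$ are at distance at least $R$, then
$$\hat D(s,t)>R-\mu/8-(\delta b+\mu/8)>b+\mu/2.$$
Otherwise all four anchors lie in $T_u$, where $u$ is an anchor of $s$, and none of the four distances is affected by truncation at $R$. Each center lies on the path between its own anchors. So (3) applies in $T_u$, and gives $\hat D(s,t)>d(c,c')-\mu/2$. ∎

**Lemma 2 (Recovery).** *Under (5), the algorithm recovers $G$.*

*Proof.* Every node is the center of a short triple. For $v\in V$, take $(v,v,v)$. For a hidden node, take its three observed nodes from Section 2.1, suitably ordered. Their connecting paths have length at most $\delta b$, and so are shortest paths.

Distinct nodes are at distance at least $\mu$. By (6), $\hat D(s,t)<\mu/2$ therefore holds exactly when $c(s)=c(t)$. So Step 2 keeps exactly one triple for each node, and we identify the kept triples with $W$.

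Fix $v\in W$, and let $A=\{x:\hat D(v,x)\le b+\mu/2\}$. By (6), $A$ contains $v$ and its neighbors, and every $x\in A$ has $d(v,x)<b+\mu\le R$. Any earlier node $x'$ on the path from $v$ to $x$ has $d(v,x')<b$, and so also lies in $A$. Thus $A$ is the node set of a subtree $S$ of $T_v$, and $S$ contains all edges at $v$.

Let $x,y\in A$ be nonadjacent in $S$, and let $e$ be an edge on the path between them. Then $d(x,y)\ge\ell(e)+\mu$ and $b+\mu\ge\ell(e)+\mu$, so (6) gives
$$\hat D(x,y)>\ell(e)+\mu/2>\hat D(e).$$
Hence $S$ is the unique MST of $A$. The union of these subtrees over all $v$ is $G$. ∎

It remains to obtain (5) from the samples.

**Lemma 3 (Accuracy of distances).** *Assume Definition 1. Let $L\ge2$ be an integer with $L\min_e\ell(e)\ge R$ and $g\ge4L$, and put $z:=\zeta(\lfloor g/2\rfloor-L)$. Let $i,j\in V$ be distinct. If $\|\hat P_{ij}-P_{ij}\|_1\le\gamma$ and*
$$\varepsilon:=\frac{4e^R}{\Pi_0}\bigl(\gamma+(2L+1)z\bigr)<1,$$
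*then $|\hat d(i,j)-\min(d(i,j),R)|\le\varepsilon$.*

*Proof.* We use two Lipschitz bounds. On probability matrices, the partial derivatives of $\det M$, $\Pi(M_1)$ and $\Pi(M_2)$ are at most $1$ in absolute value. Since $\rho_0\le1$, differentiating along a segment shows that $\rho_0$ is $(4/\Pi_0)$-Lipschitz in $\ell_1$. Also, $x\mapsto\min(-\log x,R)$ is $e^R$-Lipschitz on $[0,\infty)$.

If $i$ and $j$ lie in different components, then $\det P_{ij}=0$ and the claim follows. Otherwise take a path from $i$ to $j$ with the fewest edges. Follow it for $\min(L,\operatorname{dist}(i,j))$ steps to a node $u$, and let $\lambda$ be the length of this initial segment. If $u=j$, every other path from $i$ to $j$ has at least $g-L\ge L$ edges, so $\min(d(i,j),R)=\min(\lambda,R)$. If $u\ne j$, then both $d(i,j)$ and $\lambda$ are at least $R$.

Put $l=\lfloor g/2\rfloor$, and condition on a configuration $y$ on $\partial B_l(i)$. The variables in $B_{l-1}(i)$ then form a tree model, independent of the other variables. So $X_i,X_u,X_j$ is a Markov chain under $P^y$. That is, $P^y_{ij}=P^y_{iu}K^y$ for a stochastic matrix $K^y$, which is the identity if $u=j$.

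Fix one of the laws $P^y$ and call it $Q$. For every $y$ we have $\|P^y_{iu}-Q_{iu}\|_1\le z$. Averaging over $y$, we obtain a stochastic matrix $K$ with
$$\|\hat P_{ij}-Q_{iu}K\|_1\le\gamma+z.\tag{7}$$

By Definition 1 and (1), each edge $e$ of the segment has $\|Q_e-P_{e|\mathrm{tree}}\|_1\le2z$. Since $\varepsilon<1$ gives $2z<\Pi_0/2$, the marginals of $Q$ along the segment have $\Pi\ge\Pi_0/2$. So $\rho_0=\rho$ there, and $|\rho(Q_e)-e^{-\ell(e)}|\le8z/\Pi_0$. Multiplying at most $L$ numbers in $[0,1]$ gives
$$|\rho(Q_{iu})-e^{-\lambda}|\le8Lz/\Pi_0.\tag{8}$$

If $u=j$, then (7) and (8) give $|\rho_0(\hat P_{ij})-e^{-\lambda}|\le\varepsilon e^{-R}$. If $u\ne j$, multiplicativity gives $\rho_0(Q_{iu}K)\le\rho(Q_{iu})$, so $\rho_0(\hat P_{ij})\le e^{-R}+\varepsilon e^{-R}$. In both cases the second Lipschitz bound finishes the proof. ∎

*Proof of Theorem 2.* Let $\gamma=\upsilon-k^2\zeta_0$. Hoeffding's inequality, applied to each subset of $\mathcal X^2$ and each observed pair, gives
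$$\mathbb P\Bigl[\max_{i\ne j}\|\hat P_{ij}-P_{ij}\|_1>\gamma\Bigr]\le p^2\,2^{k^2}e^{-n\gamma^2/2}.\tag{9}$$
This is at most $\kappa$, by the choice of $n$. We verify (5) outside this event.

Since $\upsilon>0$, we have $\delta(\eta+1)d_{\max}<r<gd_{\min}/4$. Since $\delta\ge2$ and $\mu<\log4$, we have $R\le(2\delta-1)d_{\max}-\log16$. Thus $L:=\lceil R/d_{\min}\rceil$ satisfies
$$2\le L\le2\delta\eta<r/d_{\min}<g/4.$$
It follows that every cycle has length at least $4R$, and that $z\le\zeta_0$. Therefore
$$\gamma+(2L+1)z\le\tfrac23L(\gamma+4\zeta_0)\le\tfrac43\delta\eta\,\upsilon.$$
The second term in the definition of $\upsilon$, together with $(\eta-1)d_{\max}=\eta w$, gives
$$\upsilon\le\tfrac\mu2\,e^{d_{\min}-r}\le\tfrac\mu2\,e^{-(2\delta-1)d_{\max}-(1+\delta\eta)w}.$$
Now $4/\Pi_0=e^{2w}$, $w\ge\log4$, and $x4^{1-x}\le1$ for $x\ge1$. Hence
$$\varepsilon\le\tfrac23\mu\cdot\delta\eta\,e^{(1-\delta\eta)w}\cdot e^{R-(2\delta-1)d_{\max}}\le\tfrac23\mu\,e^{R-(2\delta-1)d_{\max}}.\tag{10}$$
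The right side is at most $\mu/24$. So Lemma 3 gives (5), and Lemma 2 applies. ∎

**Remark (Fully observed models).** When no node is hidden, [1] sets $\delta=1$. In this case take $R=b+\mu$, skip Step 2, and run Step 3 on $V$ with $\hat D=\hat d$. The computation leading to (10) is unchanged, and gives $\varepsilon\le\frac23\cdot\frac e4\,\mu<\mu/2$. This implies (6), which is all that the analysis of Step 3 requires of $\hat D$. So the same sample bound holds.

## 5. Necessity of the corrections

All three examples are Ising models with zero node potentials. The *weight* of an edge $ij$ is $\tanh\theta_{ij}$, and $q:=1/4$.

**Example 1 (Order of the stages).** Let $G$ be the tree with adjacent hidden nodes $h,h'$, observed leaves $u,u'$ at $h$, and observed leaves $v,v'$ at $h'$. Give $hu$ and $hu'$ weight $q^3$, and the other edges weight $q$. Here $g$ can be taken arbitrarily large, and $\zeta(s)$ arbitrarily small for $s>3$. So for large $r$, both our hypotheses and those printed in [1] hold. With probability tending to one, every local MST spans $V$.

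The correlations are $q^2$ for $vv'$, $q^6$ for $uu'$, and $q^5$ for the other four pairs. So the empirical MST contains $vv'$, and sampling noise decides whether each of $u,u'$ is attached to $v$ or to $v'$. To first order, the two decisions are the signs of the sample means of
$$X_u(X_v-X_{v'})\qquad\text{and}\qquad X_{u'}(X_v-X_{v'}).$$
These variables are centered and have correlation $q^6$. By the central limit theorem, the decisions differ with probability tending to $\arccos(q^6)/\pi>0.49$.

In that event, we may assume by symmetry that the MST is the path $u,v,v',u'$, and that $\mathsf{LocalCLGrouping}$ visits $v$ first. It replaces $\{u,v,v'\}$, correctly, by a tree with these three leaves. It then replaces $\{y,v',u'\}$ by a tree, where $y$ is the new neighbor of $v'$, and stops. The output consists of two trees glued at $y$, so the paths $[u,v]$ and $[u',v']$ share no edge. In $G$ they share $hh'$. Thus the output is wrong, contrary to [1, Theorem 2].

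**Example 2 (Normalization).** Take the same tree, with weight $q$ on the four leaf edges and weight $s\in[q,1)$ on $hh'$. The unnormalized distances $-\log|\det P_e|$ lie in $[\log4,\log16]$ for all such $s$. The printed theorem therefore gives a sample bound independent of $s$.

As $s\to1$, the observed distributions for the three ways of pairing the leaves converge to a common limit. So for fixed $n$, no algorithm recovers each of the three trees with probability above $1/3+o(1)$.

**Example 3 (Boundary conditions).** Let $g$ be even. Join two poles by $N=4^{g/2}$ disjoint paths of $g/2$ edges, with all weights $q$ and all nodes observed. As $g\to\infty$, the correlation of the poles is $\tanh(N\operatorname{atanh}(1/N))\to\tanh1$. Every other node has correlation at most $q+o(1)$ with a pole. So the local MSTs of [1] join the poles by a false edge.

Nevertheless, the printed form of (B3) holds for large $g$. That form compares marginals of $P$ with those of the model restricted to a ball, with no conditioning. Here balls of radius at least $g/2$ are all of $G$. In a smaller ball, a set at distance $g/2-O(1)$ from the boundary lies within bounded distance of the center. So it suffices to check that the marginal on a ball of bounded radius approaches its tree marginal.

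If the ball contains no pole, it is a path, and the rest of the graph couples its ends with weight $O(1/N)$. If it contains a pole $i$, summing out the exterior multiplies the tree law by a factor proportional to $\cosh\sum_{a=1}^N\beta_aX_{u_a}$. Here $u_a$ is the last node of the $a$th path inside the ball, and $\beta_a=\operatorname{atanh}q^{g/2-\operatorname{dist}(i,u_a)}=O(1/N)$. Under the tree law, the terms of the sum are independent given $X_i$. The sum is bounded, with conditional mean $X_i+o(1)$ and conditional variance $O(1/N)$. So the factor tends in mean to the constant $\cosh1$, as required.

## 6. Conclusion

We proved the sample bound of Anandkumar and Valluvan, in corrected form, by locating all hidden nodes before estimating any edge. Each distance between hidden nodes is computed from a bounded number of observed distances. Errors therefore do not accumulate, ties are harmless, and no latent tree algorithm is needed.

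## Appendix: Proof of Theorem 1

Under Dobrushin's condition $\alpha<1$, we use two standard facts (see [9, Chapter 8]).

- Dobrushin's comparison theorem gives Definition 1 with $\zeta(s)=4\alpha^s$.
- Föllmer's covariance estimate [8] gives $\operatorname{Var}f\le(1-\alpha)^{-1}\sum_u\operatorname{osc}_u(f)^2$. Here $\operatorname{osc}_u(f)$ is the largest change in $f$ caused by flipping the spin at $u$.

Put $\beta:=\tanh\theta_{\max}$, which is less than $1/3$ because $\Delta\ge3$. Since $\Delta\theta_{\max}$ and the node potentials are bounded, the joint probabilities of two unconditioned spins are bounded below, whatever other spins are fixed. So $\Pi_0$ can be taken constant.

For binary variables, $\rho$ is the absolute correlation. In a tree model, the marginal on an edge is a two-spin Ising model with the same edge potential. Its correlation has the sign of $\theta_e$, and modulus between $c|\theta_e|$ and $\tanh|\theta_e|$ for a constant $c>0$. Thus (4) holds with $\mu=1$ and $b=-\log(c\theta_{\min})$, and then $e^R=O(\theta_{\min}^{-\delta-1})$.

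Let $L=\lceil R/\log(1/\beta)\rceil=O(\log(1/\theta_{\min}))$. Since $d_{\max}\ge\log(1/\theta_{\min})$ and $d_{\min}=O(\log(1/\beta))$, we also have $L=O(\eta)$. By (A4), $g/\eta\to\infty$. Hence $L=o(g)$, and eventually every cycle has length at least $4R$.

Fix distinct $i,j\in V$. Let $Y$ be the configuration on $\partial B_l(i)$, where $l=\lfloor g/2\rfloor-1$, and let $f(Y)=\mathbb E[X_i\mid Y]$. Then
$$\operatorname{Cov}(X_i,X_j)=\mathbb E\operatorname{Cov}(X_i,X_j\mid Y)+\operatorname{Cov}(f(Y),X_j).$$

*The second term.* Each boundary spin is joined to $i$ by a single path in the ball, and each edge contracts total variation by a factor at most $\beta$. So $\operatorname{osc}_u(f)\le2\beta^l$. By (A3), eventually $\alpha^l\le1/2$, which gives $1-\alpha\ge1/(2l)$. Therefore $\operatorname{Var}f\le8l\Delta^l\beta^{2l}\le8l\beta^l$. Since $L=o(l)$, the second term is $o(\beta^L)=o(e^{-R})$.

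*The first term.* It vanishes unless $j\in B_{l-1}(i)$. In that case, the conditional covariance is the product of the two conditional standard deviations and the conditional edge correlations along the path. Let $\sigma_i,\sigma_j$ be the unconditional standard deviations.

If $\operatorname{dist}(i,j)>L$, then $d(i,j)\ge R$. By the Cauchy–Schwarz inequality, the first term has modulus at most $\beta^L\sigma_i\sigma_j\le e^{-R}\sigma_i\sigma_j$.

If $\operatorname{dist}(i,j)\le L$, each of the at most $L+2$ factors is within $O(\alpha^{l-L})$ of $\sigma_i$, $\sigma_j$ or $\operatorname{sign}(\theta_e)e^{-\ell(e)}$, respectively. Eventually $l-L\ge g/4$, so this error is $o(\theta_{\min}^2)$ by (A3). The relative error of the product is thus $o(L\theta_{\min})=o(1)$. So the first term has modulus $(1+o(1))\sigma_i\sigma_je^{-\lambda}$, where $\lambda$ is the length of the path. As in Lemma 3, $\min(\lambda,R)=\min(d(i,j),R)$.

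In all cases, uniformly over pairs,
$$\min\bigl(-\log\rho_0(P_{ij}),R\bigr)=\min(d(i,j),R)+o(1).$$
Take $\gamma=\Pi_0e^{-R}/64$ in (9). By the Lipschitz bounds in the proof of Lemma 3, sampling then adds an error of at most $1/16$. For large $C$, (5) therefore holds with probability at least $1-1/p$, and Lemma 2 applies. Finally, $p\to\infty$, because every node is the center of a triple and hence $|W|\le p^3$. ∎
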